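# Pseudo-Isotropic Measures on Hilbert Space and Scale Mixtures of Stable Measures

Claude

*Autonomous unpublished manuscript*

A measure is *pseudo-isotropic* if its one-dimensional projections agree up to a scale factor, called the standard. On an infinite dimensional Hilbert space such a measure is known to be a scale mixture of Gaussians when its second moment is finite. For every $0\le p<2$ we construct one with finite $p$th moment which is not a scale mixture of any symmetric stable measure. Its standard is an almost Hilbertian norm which embeds isometrically in $L_q$, $0<q\le2$, only for $q\le p$. The case $p=0$ refutes the infinite dimensional form of Misiewicz's conjecture, although every finite dimensional subspace of the example satisfies the conjecture. On the other hand, every standard which is a norm embeds in $L_q$, $0<q<1$, with a dimension-free distortion tending to one as $q\to0$.

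## 1. Introduction

The subject of this paper is the structure of those probability measures $\mu$ on a real, separable Hilbert space $\mathscr H$ whose characteristic functional has the form

$$\hat\mu(x)=f(\gamma(x)),\qquad x\in\mathscr H. \tag{1}$$

Here $f$ is the characteristic function of a symmetric random variable $Y$, not almost surely zero, and $\gamma$ is homogeneous and positive off the origin. Thus each functional $(\cdot,x)$ is distributed as $\gamma(x)Y$. One calls $\mu$ *pseudo-isotropic* and $\gamma$ its *standard* [7, 15]. If $(\cdot,x)$ is estimated by $\sum c_i(\cdot,x_i)$, the error is distributed as $\gamma(x-\sum c_ix_i)Y$. A single best approximation problem therefore yields the best linear algorithm for all criteria which increase with the absolute error.

For symmetric measures with finite second moment and injective covariance, Munch [16, Proposition 2.1 and Theorem 2.2] proved that (1) is the same as orthogonal invariance, and that in infinite dimensions it forces

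$$\mu=\int_0^\infty\mu_{tC}\,d\nu(t), \tag{2}$$

where $\mu_{tC}$ is the centered Gaussian measure with covariance $tC$. His proof rests on a theorem of Schoenberg [18]. Without the second moment one also has the symmetric $q$-stable measures, $\hat\mu=\exp(-\gamma^q)$, whose standards embed isometrically in $L_q$. The question is whether (2) persists with a stable measure in place of $\mu_C$.

There is considerable evidence for this. Bretagnolle, Dacunha-Castelle, and Krivine [5] proved it for the standards $\ell_r$, $0<r<2$. Christensen and Ressel [6] showed that $Y$ is a Gaussian scale mixture whenever $\gamma$ is an infinite dimensional norm. Misiewicz [14] conjectured that at least the standard is always that of a stable measure, i.e., that it embeds in some $L_q$, $0<q\le2$; see [12], where the conjecture is stated for $\mathbb R^n$. This is true if $Y$ has a moment of positive order. Without moments the best published result I know is that of Koldobsky [12], conjectured by Lisitsky [13]: every finite dimensional standard embeds in $L_0$.

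It turns out that no moment of a fixed order below two suffices. Given $0\le p<2$ we construct a measure (1) with finite $p$th moment whose standard is a norm, arbitrarily close to $(Cx,x)^{1/2}$, which embeds in no $L_q$ with $p<q\le2$. Such a measure cannot be a scale mixture of a symmetric stable measure. For $p=0$ no stable measure even has the same standard. The obstruction is infinite dimensional, since each finite dimensional subspace of the example does embed in some $L_q$ with $q>p$. There are similar exchangeable examples whose standards are arbitrarily close to $\ell_r$, $1<r<2$, so the theorem of [5] is unstable as well.

The measures have a simple description. In [16] the mixture (2) is interpreted as a Gaussian process observed at a random time. Our Hilbert space example is the sum of two independent Gaussian processes observed at two *dependent* random times. The work lies in choosing the joint law of these times.

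Norms which embed in $L_p$ for a given $0<p<1$, but for no larger exponent, were found by Kalton and Koldobsky [8], following the perturbation of the Euclidean norm in [11]. Mellin transforms were applied to standards in [13] and to direct sums of normed spaces in [10]. These ideas are used below. What is new is a measure which attains the critical moment, and the case $p=0$.

Section 2 contains the positive results. In particular we show that in any dimension a standard which is a norm embeds in $L_q$, $0<q<1$, with distortion at most $\cos(\pi q/2)^{-2/q}$. In Section 3 we construct a family of pseudo-isotropic measures, and in Section 4 we prove that most of them have the properties described above.

## 2. Pseudo-Isotropic Measures

Let $V$ be a real vector space. A linear map $X$ from $V$ into the random variables on a probability space is *pseudo-isotropic* with standard $\gamma$ if each $X(x)$ is distributed as $\gamma(x)Y$, with $\gamma$ and $Y$ as in (1). A measure on $\mathscr H$ corresponds to $X(x)=(\cdot,x)$.

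We say that $\gamma$ *embeds in* $L_q$ if $\gamma(x)=\|Tx\|_q$ for a linear map $T$ into an $L_q$-space. For $0<q\le2$ this implies, by Lévy's theorem, that $\exp(-\gamma^q)$ is positive definite [5]. Positive definiteness of $\exp(-\gamma^q)$ passes to all smaller exponents, because $\exp(-t^\alpha)$ is a Laplace transform for $0<\alpha<1$.

The first proposition is essentially known [15, 16].

**Proposition 2.1.** (a) *If $E|Y|^p<\infty$ for some $p>0$, then $\gamma$ embeds in $L_p$.*

(b) *If $\mu$ is pseudo-isotropic on an infinite dimensional $\mathscr H$ and $E|Y|^p<\infty$ for all $p<2$, then (2) holds with a positive nuclear operator $C$.*

*Proof.* For (a) note that $\gamma(x)=\|X(x)\|_p/\|Y\|_p$. In (b) it follows, on letting $p\to2$, that $\exp(-\gamma^2)$ is positive definite. Hence $\gamma^2$ is a quadratic form.

Choose $t_0$ with $f(t_0)<1$. By Sazonov's theorem [20] there is a positive nuclear $S$ such that $\hat\mu(x)>f(t_0)$ whenever $(Sx,x)<1$. This set is balanced, so $\gamma<t_0$ on it. Thus $\gamma(x)^2=(Cx,x)$ with $C\le t_0^2S$. By Schoenberg's theorem $f(\sqrt t)$ is a Laplace transform, which gives (2). ∎

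Isomorphic embeddings in $L_q$, $q<1$, are available under weaker hypotheses than ours; see [1, 9]. The point of the next theorem is that its constant is $1+\pi^2q/4+O(q^2)$.

**Theorem 2.2.** *Assume that the standard $\gamma$ is a norm on $V$. There is a linear map $R$ from $V$ into the random variables on a probability space such that*

$$\gamma(x)\le\|R(x)\|_q\le\cos(\pi q/2)^{-2/q}\,\gamma(x),\qquad x\in V,\quad 0<q<1.$$

*Proof.* Fix $x_0$ with $\gamma(x_0)=1$, and let $x$ be linearly independent of $x_0$. The events $\{X(x-tx_0)=0\}$, $t\in\mathbb R$, all have probability $P(Y=0)$, and any two meet in $\{X(x)=X(x_0)=0\}$. As there are uncountably many, they all coincide almost surely with $\{X(x_0)=0\}$. After conditioning on the complement we may assume $Y\ne0$. Put $R(x)=X(x)/X(x_0)$.

We first prove

$$E\log|R(x)|=\log\gamma(x),\qquad x\ne0. \tag{3}$$

This is the $L_0$-representation of [12, 13]; we obtain it by the truncation device of [19]. Let $T_L$ be truncation to $[-L,L]$ and put

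$$\Delta_L=T_L(\log|X(x)|)-T_L(\log|X(x_0)|).$$

Since $\log|X(x)|$ is distributed as $\log|X(x_0)|+\log\gamma(x)$, bounded convergence gives $E\Delta_L\to\log\gamma(x)$. The positive and negative parts of $\Delta_L$ increase to those of $\log|R(x)|$. So if one of the latter is integrable, both are, and (3) holds.

Now $\int_{-1}^1\log^-|y-t|\,dt\le2$ for every real $y$. Hence $\log^-|R(x-tx_0)|=\log^-|R(x)-t|$ is integrable for some $t$. Then $\log^+|R(x)-t|$ is integrable, and so is $\log^+|R(x)|$. This proves (3).

The lower bound of the theorem follows from (3) and Jensen's inequality. For the upper bound let $\gamma(x)=1$ and $R=R(x)$. By (3) and the triangle inequality, for almost all $t>0$,

$$E\log|1-R^2/t^2|=\log\frac{\gamma(x+tx_0)\gamma(x-tx_0)}{t^2}\le2\log(1+1/t).$$

Integrate against $2s\,dt/(\pi(s^2+t^2))$. Fubini's theorem applies because $E\log^+|R|<\infty$, and Poisson's formula gives

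$$E\log(1+R^2/s^2)\le\frac4\pi\int_0^\infty\log(1+1/t)\frac{s\,dt}{s^2+t^2}.$$

Both integrands are now non-negative. Multiply by $s^{q-1}$ and integrate over $s>0$, using

$$\int_0^\infty\log(1+1/t)\,t^{q-1}dt=\frac\pi{q\sin\pi q},\qquad\int_0^\infty\frac{s^q\,ds}{s^2+t^2}=\frac{\pi t^{q-1}}{2\cos(\pi q/2)}.$$

The result is

$$\frac{\pi\,E|R|^q}{q\sin(\pi q/2)}\le\frac{2\pi}{q\cos(\pi q/2)\sin\pi q},$$

that is, $E|R|^q\le\cos(\pi q/2)^{-2}$. ∎

## 3. Mixtures with Two Scale Parameters

Fix $1<r_0<r_1\le r_2\le2$ and $0\le p<r_0$. Put $\alpha_i=r_0/r_i$ and $\theta=p/r_0$, so that $\frac12<\alpha_2\le\alpha_1<1$ and $0\le\theta<1$. The letter $K$ denotes positive constants which may depend on these exponents but not on $k$ or $c$ below.

For $(a,b)$ in the quadrant $Q=[0,\infty[^2$ write

$$A=a^{\alpha_1},\qquad B=b^{\alpha_2},\qquad\rho=A+B,\qquad\zeta=\log(A/B).$$

The dilation $D_t(a,b)=(t^{1/\alpha_1}a,t^{1/\alpha_2}b)$ multiplies $A$ and $B$ by $t$. For integers $k\ge1$ define

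$$\kappa_k=k^{\alpha_1-\alpha_2},\qquad W_k=\frac{(\kappa_kAB)^3}{(A+\kappa_kB)^5},\qquad w_k=W_k\cos k\zeta,$$

$$\beta_k=k^{-1-\alpha_1\theta}e^{-\pi(\alpha_1+\alpha_2)k/2},$$

with $w_k=0$ on the axes. For a real sequence $c\in\ell_1$ put

$$\rho_c=\rho+\sum_{k=1}^\infty c_k\beta_kw_k,\qquad N_c(u,v)=\rho_c(u^{r_1},v^{r_2})^{1/r_0}.$$

Then $\rho_c\circ D_t=t\rho_c$, and $N_0(u,v)=(u^{r_0}+v^{r_0})^{1/r_0}$. Since $W_k\le\min(A,\kappa_kB)$ and $\beta_k$ decreases exponentially, termwise differentiation gives

$$|(A\partial_A)^i(B\partial_B)^j(\rho_c-\rho)|\le K\|c\|_1\min(A,B),\qquad i+j\le2. \tag{4}$$

**Lemma 3.1.** *If $\|c\|_1$ is small enough, then $\rho/2\le\rho_c\le2\rho$ and $\rho_c$ is real analytic in the open quadrant. Further, $N_c(u(x),v(x))$ is a norm whenever $u,v$ are seminorms and $u+v$ is a norm.*

*Proof.* The bounds follow from (4). For complex $A,B$ with arguments in $]-\pi/8,\pi/8[$ one has $|w_k|\le K|A|e^{\pi k/4}$, while $\beta_k\le e^{-\pi k/2}$. This proves analyticity.

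Let $M=N_c^{r_0}$ and note that $A=u^{r_0}$, $B=v^{r_0}$. By (4) the derivatives $M_u,M_v$ are positive for small $\|c\|_1$, and

$$\begin{pmatrix}u^2M_{uu}&uvM_{uv}\\uvM_{uv}&v^2M_{vv}\end{pmatrix}=r_0(r_0-1)\begin{pmatrix}A&0\\0&B\end{pmatrix}+O(\|c\|_1\min(A,B))$$

is positive definite. So $N_c$ is increasing and homogeneous, with convex sublevel sets. ∎

Let $\mathscr P$ be the cone of Laplace transforms of finite positive measures on $Q$. When $r_1=r_2=2$ we also use the larger cone $\mathscr P_d$ of continuous functions $F$ on $Q$ for which $F(|x|^2,|y|^2)$ is positive definite on $\mathbb R^d\times\mathbb R^d$. These cones contain $e^{-\rho}$. They are closed under products, under the dilations $D_t$, and under sums and integrals which converge at the origin.

For a finite positive measure $m$ on $]0,\infty[$ put

$$e_m=\int e^{-t\rho}\,dm(t),\qquad\|m\|_\theta=\int\max(1,t)^\theta\,dm(t),$$

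and let $m^t$ be the image of $m$ under multiplication by $t$. With one of the cones fixed, write $F\prec m$ if both $e_m+F$ and $e_m-F$ belong to it. This relation can be summed and integrated. Moreover, if $F\prec m$ and $F'\prec m'$, then

$$-F\prec m,\qquad F\circ D_t\prec m^t,\qquad FF'\prec m*m'. \tag{5}$$

The last rule follows from $e_{m*m'}=e_me_{m'}$ and

$$2(e_me_{m'}\pm FF')=(e_m+F)(e_{m'}\pm F')+(e_m-F)(e_{m'}\mp F').$$

**Lemma 3.2.** *Let $w\circ D_t=tw$ for all $t>0$, and let $we^{-\rho}\prec m$ with $\|m\|_\theta\le1/9$. Then there is a probability measure $\nu$ on $]0,\infty[$ with $\|\nu\|_\theta<\infty$ such that $\int e^{-t(\rho+w)}d\nu(t)$ belongs to the cone.*

*Proof.* By homogeneity and (5),

$$w^je^{-\rho}=\big(j\,(we^{-\rho})\circ D_{1/j}\big)^j\prec j^j(m^{1/j})^{*j}.$$

Summation of the exponential series gives

$$e^{-\rho-w}-e^{-\rho}\prec M:=\sum_{j\ge1}\frac{j^j}{j!}(m^{1/j})^{*j}.$$

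The average of $t_1,\dots,t_j$ is at most $\prod\max(1,t_i)$. Hence $\|M\|_\theta\le\sum_{j\ge1}(e/9)^j<1/2$.

Denote multiplicative convolution by $\odot$, for which $\|\cdot\|_\theta$ is submultiplicative. The series $\nu_0=\sum_{j\ge0}M^{\odot j}$ satisfies $\|\nu_0\|_\theta<2$ and $\nu_0=\delta_1+M\odot\nu_0$. The function $\Psi=e_M+e^{-\rho-w}-e^{-\rho}$ lies in the cone, and therefore so does

$$e^{-\rho}+\int\Psi\circ D_t\,d\nu_0(t)=\int e^{-t(\rho+w)}\,d\nu_0(t).$$

Normalize $\nu_0$ to obtain $\nu$. ∎

The next estimate accounts for the choice of $\beta_k$. Its exact power of $k$ is needed in Section 4.

**Lemma 3.3.** *With respect to $\mathscr P$ one has $w_ke^{-\rho}\prec m_k$, where $\|m_k\|_\theta\le K/\beta_k$ and $\|m_k\|_{\theta'}<\infty$ for all $\theta'<1$.*

*Proof.* We begin in one variable, with $\alpha=\alpha_1$ or $\alpha_2$. For $z=x+iy$, $x>0$, put $z'=\alpha(z-3-ik)$ and

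$$J(\sigma)=\frac1{2\pi}\int_{-\infty}^\infty\frac{\Gamma(z)}{\Gamma(z')}\,\sigma^{z'-1}\,dy,\qquad\sigma>0.$$

Stirling's formula, together with $(1+|y-k|)^h\le(1+k)^h(1+|y|)^{|h|}$ for real $h$, gives

$$\left|\frac{\Gamma(z)}{\Gamma(z')}\right|\le K\,k^{1/2-\alpha(x-3)}e^{\pi\alpha k/2}\,(1+|y|)^Ke^{-\pi(1-\alpha)|y|/2},$$

uniformly for $2\le x\le5$. Thus the integral converges, and by Cauchy's theorem it does not depend on $x$ in this range. Taking $x=2$ and $x=5$ we obtain

$$|J(\sigma)|\le K\,k^{1/2}e^{\pi\alpha k/2}E_{\alpha,k^\alpha}(\sigma),\qquad E_{\alpha,T}(\sigma):=T\sigma^{-1-\alpha}\min(1,\sigma^\alpha/T)^3.$$

For $x=5$ we may integrate in $\sigma$ first. By Mellin inversion the Laplace transform of $J$ is

$$\frac1{2\pi}\int\Gamma(z)a^{-z'}dy=a^{\alpha(3+ik)}e^{-a^\alpha}.$$

Rescaling and conjugation show that $a^{\alpha(3\pm ik)}e^{-ta^\alpha}$ is the Laplace transform of a function bounded in modulus by

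$$K\,k^{1/2}e^{\pi\alpha k/2}\,t^{-3}E_{\alpha,tk^\alpha}(\sigma). \tag{6}$$

Next let $\varphi_{\alpha,t}$ be the one-sided stable density with Laplace transform $e^{-ta^\alpha}$. The density $\varphi_{\alpha,1}$ is positive and continuous on $]0,\infty[$, and is asymptotic to a positive multiple of $\sigma^{-1-\alpha}$ [21]. Hence $\varphi_{\alpha,t}(\sigma)\ge K^{-1}t\sigma^{-1-\alpha}$ for $t\le\sigma^\alpha$.

If $U_T$ is the uniform distribution on $]0,T[$, it follows that $e_{U_T}$ is the Laplace transform of a density which is at least

$$K^{-1}T^2\sigma^{-1-\alpha_1}\tau^{-1-\alpha_2}\min(1,\sigma^{\alpha_1}/T,\tau^{\alpha_2}/T)^3.$$

Consequently, for $T_2\le T_1$, the product $E_{\alpha_1,T_1}(\sigma)E_{\alpha_2,T_2}(\tau)$ is at most $KT_1/T_2$ times the density belonging to $e_{U_{T_2}}$.

Finally write $\kappa=\kappa_k$ and

$$w_ke^{-\rho}=\frac1{24}\int_0^\infty t^4\kappa^3\operatorname{Re}\!\left[A^{3+ik}e^{-(1+t)A}\,B^{3-ik}e^{-(1+\kappa t)B}\right]dt. \tag{7}$$

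Apply (6) to both factors. The corresponding scales are

$$T_1=(1+t)k^{\alpha_1},\qquad T_2=(1+\kappa t)k^{\alpha_2}=(t+\kappa^{-1})k^{\alpha_1}\le T_1,$$

and

$$t^4\kappa^3(1+t)^{-3}(1+\kappa t)^{-3}\,T_1/T_2\le(1+t)^{-2}.$$

So we may take

$$m_k=K\,k\,e^{\pi(\alpha_1+\alpha_2)k/2}\int_0^\infty(1+t)^{-2}\,U_{T_2}\,dt.$$

Both assertions follow from $\|U_{T_2}\|_{\theta'}\le(1+t)^{\theta'}k^{\alpha_1\theta'}$, $0\le\theta'<1$. ∎

**Proposition 3.4.** *There is an $\varepsilon_0>0$ such that for $\|c\|_1\le\varepsilon_0$ the conclusions of Lemma 3.1 hold, together with the following.*

(a) *There are probability measures $\nu$ on $]0,\infty[$ and $\lambda$ on $Q$ with $\|\nu\|_\theta<\infty$ and*

$$\int e^{-t\rho_c(a,b)}\,d\nu(t)=\int_Qe^{-\sigma a-\tau b}\,d\lambda(\sigma,\tau). \tag{8}$$

(b) *If $r_1=r_2=2$, then for every $d$ there are $\theta'\in\,]\theta,1[$ and a probability measure $\nu'$ on $]0,\infty[$ with $\|\nu'\|_{\theta'}<\infty$ and $\int e^{-t\rho_c}d\nu'(t)\in\mathscr P_d$.*

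*Proof.* By Lemma 3.3 we can choose $\varepsilon_0$ so that $\sum|c_k|\beta_k\|m_k\|_\theta\le1/20$. Then (a) follows from Lemma 3.2.

For (b) consider $\psi(x)=|x|^{r_0(3+ik)}e^{-|x|^{r_0}}$ on $\mathbb R^d$. Its derivatives of order $j\le d+2$ are bounded by $K_dk^j|x|^{3r_0-j}e^{-|x|^{r_0}/2}$. As $3r_0>3$, they are integrable and are the distributional derivatives. Hence

$$|\hat\psi(\xi)|\le K_dk^{d+2}(1+|\xi|)^{-d-2}.$$

The isotropic $r_0$-stable density is bounded below by a positive multiple of $(1+|\xi|)^{-d-r_0}$ [3]. Therefore

$$(AB)^3\cos(k\zeta)\,e^{-\rho}\prec K_dk^{2d+4}\delta_1$$

with respect to $\mathscr P_d$. In the present case $\kappa_k=1$, so (7) and (5) give

$$w_ke^{-\rho}\prec m_k':=K_dk^{2d+4}\int_0^\infty(1+t)^{-2}\delta_{1+t}\,dt.$$

Fix $\theta_1\in\,]\theta,1[$. Since $\beta_k$ decreases exponentially there is a $k_0$ with $\sum_{k>k_0}|c_k|\beta_k\|m_k'\|_{\theta_1}\le1/40$. By dominated convergence there is a $\theta'\in\,]\theta,\theta_1]$ with $\sum_{k\le k_0}|c_k|\beta_k\|m_k\|_{\theta'}\le1/15$. Apply Lemma 3.2 to $\mathscr P_d$, with $\theta'$ in place of $\theta$. ∎

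## 4. Standards Which Do Not Embed in $L_q$

We use the construction in two cases.

(I) $V=\mathscr H_1\oplus\mathscr H_2$ with both summands infinite dimensional, $r_1=r_2=2$, $u(x)=\|x_1\|$, and $v(x)=\|x_2\|$.

(II) $V$ is the space of finitely supported sequences, $r_1<r_2=2$, $u(x)=\|x\|_{r_1}$, and $v(x)=\eta\|x\|_2$ for a fixed $\eta>0$.

In both cases put $z(x)=(u(x)^{r_1},v(x)^{r_2})$ and $\gamma_c(x)=N_c(u(x),v(x))$, so that $\gamma_c^{r_0}=\rho_c\circ z$. Throughout, $\|c\|_1\le\varepsilon_0$.

The first lemma follows the semigroup approach to Schoenberg's theorem [2, 17].

**Lemma 4.1.** *Let $F$ be real valued and bounded on $Q$, and real analytic in its interior. If $F\circ z$ is positive definite on $V$, then in the interior $F$ is the Laplace transform of a finite positive measure on $Q$.*

*Proof.* Let $\Sigma$ be the set of values of $z$ in the open quadrant. It is the whole open quadrant in case (I), and $\{0<b\le\eta^2a^{2/r_1}\}$ in case (II). It is closed under addition. Moreover, each point of the open quadrant has a neighbourhood $U$ with $nU\subset\Sigma$ for all large $n$.

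Given $z_1,\dots,z_m\in\Sigma\cup\{0\}$, choose vectors $x_{il}$, $1\le l\le L$, with $z(x_{il})=z_i$. We may take them with mutually orthogonal components in case (I) and with disjoint supports in case (II). Then $z(x_{il}-x_{jl'})=z_i+z_j$ unless $(i,l)=(j,l')$. For real $t_i$, positive definiteness gives

$$L^2\sum_{i,j}t_it_jF(z_i+z_j)+O(L)\ge0.$$

Letting $L\to\infty$ we see that $F$ is positive definite on the semigroup $\Sigma\cup\{0\}$. Being bounded, it is an integral, with respect to a finite positive measure, of multiplicative functions $\chi:\Sigma\cup\{0\}\to[-1,1]$ [2, Theorem 4.2.8].

If $\chi(z_0)=0$ for some $z_0\in\Sigma$, then $\chi(z)^n=\chi(z_0)\chi(nz-z_0)=0$ for $z\in\Sigma$ and large $n$. Such a $\chi$ contributes nothing on $\Sigma$. Any other $\chi$ extends to a homomorphism on $\Sigma-\Sigma=\mathbb R^2$, which is positive by divisibility. Then $-\log\chi$ is additive and non-negative on the open quadrant, so $\chi(a,b)=e^{-\sigma a-\tau b}$ with $\sigma,\tau\ge0$. This proves the representation on $\Sigma$, and it extends by analyticity. ∎

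Now fix $0<s<1$; constants may henceforth depend on $s$. By homogeneity we can write $\rho_c^s=(AB)^{s/2}g_c(\zeta)$, and then

$$-ab\,\partial_a\partial_b\rho_c^s=\alpha_1\alpha_2(AB)^{s/2}h_c(\zeta),\qquad h_c=g_c''-\tfrac14s^2g_c. \tag{9}$$

By (4) the left side is $O(\rho^{s-1}\min(A,B))$. Thus $|h_c(\zeta)|\le Ke^{-(1-s/2)|\zeta|}$. Put $\hat h_c(k)=\int h_c(\zeta)e^{-ik\zeta}d\zeta$.

**Lemma 4.2.** *If $\exp(-\gamma_c^{r_0s})$ is positive definite on $V$, then*

$$|\hat h_c(k)|\le K\,k^{1-(\alpha_1+\alpha_2)s/2}e^{-\pi(\alpha_1+\alpha_2)k/2},\qquad k\ge1.$$

*Proof.* By homogeneity Lemma 4.1 applies to $\exp(-t\rho_c^s)$ for all $t>0$. Hence

$$-\partial_a\partial_b\rho_c^s=\lim_{t\to0}t^{-1}\partial_a\partial_b\exp(-t\rho_c^s)$$

is completely monotone, the limit commuting with all derivatives. By Bernstein's theorem in two variables [4, Chapter 4] it is the Laplace transform $\mathscr L\Lambda$ of a positive measure $\Lambda$ on $Q$.

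Uniqueness of Laplace transforms shows that the image of $\Lambda$ under $D_t$ is $t^{s-1/\alpha_1-1/\alpha_2}\Lambda$. In particular $\Lambda$ has no atom at the origin. If $\Lambda_0$ is its restriction to $\{1\le\sigma^{\alpha_1}+\tau^{\alpha_2}<e\}$, it follows that

$$ab\,\mathscr L\Lambda=\sum_{n\in\mathbb Z}e^{-ns}\,(ab\,\mathscr L\Lambda_0)\circ D_{e^n}.$$

Multiply by $(AB)^{-s/2}e^{-ik\zeta}$ and integrate over $\{1\le\sqrt{AB}<e\}$ against the dilation invariant measure $da\,db/(ab)$. By (9) the left side becomes $\hat h_c(k)$. On the right the dilates of the region fill the open quadrant. With

$$z_1=1-\alpha_1(s/2+ik),\qquad z_2=1-\alpha_2(s/2-ik)$$

we get

$$\hat h_c(k)=\iint\mathscr L\Lambda_0(a,b)\,a^{z_1-1}b^{z_2-1}da\,db=\Gamma(z_1)\Gamma(z_2)\int\sigma^{-z_1}\tau^{-z_2}d\Lambda_0.$$

For $k=0$ all terms are non-negative and $\hat h_c(0)\le K$. This justifies the calculation for every $k$ and bounds the last integral by a constant. Stirling's formula finishes the proof. ∎

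**Proposition 4.3.** *In each of the cases* (I) *and* (II) *there is a dense $G_\delta$ subset of the ball $\{\|c\|_1\le\varepsilon_0\}$ on which $\exp(-\gamma_c^q)$ is not positive definite for any $q\in\,]p,2]$.*

*Proof.* It suffices to consider $q=r_0s$ with $s\in\,]\theta,1[$ rational. The set $Z_s$ of those $c$ for which $\exp(-\gamma_c^{r_0s})$ is positive definite is closed. By Baire's theorem we need only show that it contains no open ball.

Suppose that it does. Then there are $c\in Z_s$ and $0<\delta<1$ such that $c'=c+\delta e_k\in Z_s$ for every unit vector $e_k$ of $\ell_1$. Put $\Delta=g_{c'}-g_c$. This function and its first two derivatives decay exponentially. Integration by parts gives

$$\hat h_{c'}(k)-\hat h_c(k)=-(k^2+s^2/4)\hat\Delta(k),$$

so by Lemma 4.2

$$|\hat\Delta(k)|\le K\,k^{-1-(\alpha_1+\alpha_2)s/2}e^{-\pi(\alpha_1+\alpha_2)k/2}. \tag{10}$$

To bound $\hat\Delta(k)$ from below, let $\Phi(\zeta)$ be the value of $\rho_c^{s-1}W_k$ at $A=e^{\zeta/2}$, $B=e^{-\zeta/2}$. Since $W_k\le A\le2\rho_c$, Taylor's formula gives, uniformly in $\zeta$,

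$$\Delta(\zeta)=s\delta\beta_k\Phi(\zeta)\big(\cos k\zeta+O(\beta_k)\big).$$

By (4) and the definition of $W_k$ we have $|\Phi'|\le K\Phi$. One integration by parts therefore yields

$$\operatorname{Re}\hat\Delta(k)=s\delta\beta_k\big(\tfrac12+O(1/k)\big)\int\Phi(\zeta)\,d\zeta.$$

On the interval $0\le\zeta-\log\kappa_k\le1$ both $\rho_c$ and $W_k$ are comparable to $\kappa_k^{1/2}$. Thus $\int\Phi\ge K^{-1}\kappa_k^{s/2}$, and for large $k$

$$|\hat\Delta(k)|\ge K^{-1}\delta\,k^{-1-\alpha_1\theta+(\alpha_1-\alpha_2)s/2}e^{-\pi(\alpha_1+\alpha_2)k/2}.$$

Comparison with (10) shows that $k^{\alpha_1(s-\theta)}$ is bounded. This contradicts $s>\theta$. ∎

We can now prove the main result. For $p=0$ the moment condition is void.

**Theorem 4.4.** *Let $C$ be an injective, positive nuclear operator on an infinite dimensional separable real Hilbert space $\mathscr H$. Let $0\le p<2$ and $0<\varepsilon<1$. There is a pseudo-isotropic measure $\mu$ on $\mathscr H$, with standard $\gamma$, having the following properties.*

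(a) *The standard is a norm, and*

$$(1-\varepsilon)(Cx,x)^{1/2}\le\gamma(x)\le(1+\varepsilon)(Cx,x)^{1/2}.$$

(b) *The moment $\int\|x\|^p\,d\mu(x)$ is finite.*

(c) *For $0<q\le2$ the standard embeds in $L_q$ if and only if $q\le p$. For $p<q\le2$ the function $\exp(-\gamma^q)$ is not positive definite.*

(d) *The restriction of $\gamma$ to any finite dimensional subspace embeds in $L_q$ for some $q\in\,]p,2[$, depending on the subspace.*

(e) *The measure $\mu$ is not a scale mixture of a symmetric stable measure.*

*Proof.* Split an eigenbasis of $C$ into two infinite parts, so that $\mathscr H=\mathscr H_1\oplus\mathscr H_2$ and $C=C_1\oplus C_2$. We are then in case (I). Choose $r_0>\max(1,p)$ close to $2$, and then a small $c$ from Proposition 4.3. Since

$$\|x\|\le\gamma_0(x)\le2^{1/r_0-1/2}\|x\|,$$

Lemma 3.1 and (4) show that $\gamma(x)=\gamma_c(C^{1/2}x)$ satisfies (a). With $\lambda$ and $\nu$ from (8) define

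$$\mu=\int_Q\mu_{2\sigma C_1\oplus2\tau C_2}\,d\lambda(\sigma,\tau). \tag{11}$$

Then

$$\hat\mu(x)=\int\exp(-t\gamma(x)^{r_0})\,d\nu(t).$$

This is (1) with $Y=S^{1/r_0}Z$, where $S$ has law $\nu$ and $Z$ is an independent symmetric $r_0$-stable variable. As $\|\nu\|_\theta<\infty$ and $p=r_0\theta<r_0$, we have $E|Y|^p<\infty$.

For (b) let $p>0$ and let $\xi$ have law $\mu$. Let $P_n$ project onto the first $n$ eigenvectors, and let $G_n$ be an independent standard Gaussian vector in the range of $P_n$. Computing $E|(\xi,G_n)|^p$ in both orders gives

$$E|G_1'|^p\,E\|P_n\xi\|^p=E|Y|^p\,E\gamma(G_n)^p\le2^pE|Y|^p(\operatorname{tr}C)^{p/2},$$

where $G_1'$ is a standard normal variable. Let $n\to\infty$.

Statement (c) follows from Propositions 2.1(a) and 4.3, because $C^{1/2}$ has dense range and $\gamma_c$ is continuous.

For (d) note that $C^{1/2}$ maps a given finite dimensional subspace into $E_1\oplus E_2$, where $E_i\subset\mathscr H_i$ have a common finite dimension $d$. By Proposition 3.4(b) and Bochner's theorem, $\gamma_c$ is the standard of a pseudo-isotropic measure on $E_1\oplus E_2$ with a finite moment of order $r_0\theta'>p$. Apply Proposition 2.1(a).

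Finally suppose that $\mu$ is a scale mixture of a symmetric $q$-stable measure with characteristic functional $\exp(-\tilde\gamma^q)$. Then $\gamma(x)Y$ is distributed as $\tilde\gamma(x)S'Z'$, with $Z'$ symmetric $q$-stable and $S'$ independent of $Z'$ and not almost surely zero. The law of $Y$ is not invariant under any non-trivial positive dilation, so $\tilde\gamma$ is a constant multiple of $\gamma$. By (c) this requires $0<q\le p<2$. But then $E|S'Z'|^p=\infty$, contradicting $E|Y|^p<\infty$. ∎

Permutation symmetry does not restore the representation.

**Theorem 4.5.** *Let $1<r<2$, $0\le p<r$, and $0<\varepsilon<1$. There is an exchangeable sequence $(X_j)$ with $E|X_1|^p<\infty$ such that $x\mapsto\sum x_jX_j$ is pseudo-isotropic on the finitely supported sequences. Its standard $\gamma$ is a symmetric norm satisfying*

$$(1-\varepsilon)\|x\|_r\le\gamma(x)\le(1+\varepsilon)\|x\|_r,$$

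*and it embeds in no $L_q$ with $p<q\le2$. The sequence is not a scale mixture of a symmetric stable sequence.*

*Proof.* Use case (II) with $r_1=r$ and $\max(1,p)<r_0<r$. Since $\|x\|_2\le\|x\|_r$, the norm $\gamma=\gamma_c$ has the stated bounds if $\eta$ is small and $c$ is a small element of the set in Proposition 4.3.

Let $(S,T)$ have the law $\lambda$ of (8). Let $Z_j$ have characteristic function $e^{-|t|^r}$ and let $G_j$ be standard normal, all independent of each other and of $(S,T)$. Put

$$X_j=S^{1/r}Z_j+\eta(2T)^{1/2}G_j.$$

By (8),

$$E\exp\Big(i\sum x_jX_j\Big)=\int\exp(-t\gamma(x)^{r_0})\,d\nu(t).$$

The remaining assertions follow as in the proof of Theorem 4.4. ∎

*Remarks.* (a) Proposition 2.1(b) and Theorem 4.4 determine the power moments on which the structure theorem (2) depends. Moments of all orders below two imply it. A moment of one fixed order below two does not imply even its stable analogue. Theorem 2.2 shows that for norms only the exact isometry in Misiewicz's conjecture can fail.

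(b) Formula (11) is the law of a sum of two Gaussian processes observed at random times. Corollary 2.4 of [16] shows that independent times and non-proportional injective covariances give an orthogonally invariant sum only in the Gaussian case. In (11) the covariances have complementary supports, and the second moment is infinite.

(c) We have not characterized all infinite dimensional standards, and the coefficients $c$ come from a category argument. Because of Theorem 4.4(d), the Hilbert space example has no bearing on the conjecture in a fixed finite dimension.

## References

1. I. Aharoni, B. Maurey, and B. S. Mityagin, Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces, *Israel J. Math.* **52** (1985), 251–265.
2. C. Berg, J. P. R. Christensen, and P. Ressel, "Harmonic Analysis on Semigroups," Springer-Verlag, New York, 1984.
3. R. M. Blumenthal and R. K. Getoor, Some theorems on stable processes, *Trans. Amer. Math. Soc.* **95** (1960), 263–273.
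4. S. Bochner, "Harmonic Analysis and the Theory of Probability," Univ. of California Press, Berkeley, 1955.
5. J. Bretagnolle, D. Dacunha-Castelle, and J. L. Krivine, Lois stables et espaces $L^p$, *Ann. Inst. H. Poincaré Sect. B* **2** (1966), 231–259.
6. J. P. R. Christensen and P. Ressel, Norm dependent positive definite functions on B-spaces, *in* "Probability in Banach Spaces IV," Lecture Notes in Math. 990, Springer-Verlag, Berlin, 1983.
7. M. L. Eaton, On the projections of isotropic distributions, *Ann. Statist.* **9** (1981), 391–400.
8. N. J. Kalton and A. Koldobsky, Banach spaces embedding isometrically into $L_p$ when $0<p<1$, *Proc. Amer. Math. Soc.* **132** (2004), 67–76.
9. N. J. Kalton and A. Koldobsky, Intersection bodies and $L_p$-spaces, *Adv. Math.* **196** (2005), 257–275.
10. N. J. Kalton and M. Zymonopoulou, Positive definite distributions and normed spaces, arXiv:1001.1412.
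11. A. Koldobsky, A Banach subspace of $L_{1/2}$ which does not embed in $L_1$ (isometric version), *Proc. Amer. Math. Soc.* **124** (1996), 155–160.
12. A. Koldobsky, Positive definite functions and multidimensional versions of random variables, arXiv:0903.1433.
13. A. D. Lisitsky, The Eaton problem and multiplicative properties of multivariate distributions, *Theory Probab. Appl.* **42** (1998), 618–632.
14. J. K. Misiewicz, On norm dependent positive definite functions, *Bull. Acad. Sci. Georgian SSR* **130** (1988), 253–256.
15. J. K. Misiewicz, Substable and pseudo-isotropic processes—connections with the geometry of subspaces of $L_\alpha$-spaces, *Dissertationes Math.* **358** (1996).
16. N. J. Munch, Orthogonally invariant measures and best approximation of linear operators, *J. Approx. Theory* **61** (1990), 158–177.
17. P. Ressel, De Finetti-type theorems: An analytical approach, *Ann. Probab.* **13** (1985), 898–922.
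18. I. J. Schoenberg, Metric spaces and completely monotone functions, *Ann. of Math.* **39** (1938), 811–841.
19. G. Simons, An unexpected expectation, *Ann. Probab.* **5** (1977), 157–158.
20. N. N. Vakhania, V. I. Tarieladze, and S. A. Chobanyan, "Probability Distributions on Banach Spaces," Reidel, Dordrecht, 1987.
21. V. M. Zolotarev, "One-Dimensional Stable Distributions," Amer. Math. Soc., Providence, RI, 1986.
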